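# Multiple Testing of One-Sided Hypotheses with Arbitrary Means under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dense signals and conservative nulls both bias the estimated factors on which the principal factor approximation (PFA) relies. For this reason, the error bound of Cho et al. (2024) for the false discovery proportion (FDP) of $p$ one-sided tests contains a term $p^{-1/2}\|\mu\|$, where $\mu$ is the mean vector. We construct an estimator from tilted windows (TW-PFA) whose error terms do not depend on $\mu$. Under weaker assumptions on the dependence, and simultaneously over thresholds, it lies asymptotically between the realized FDP and the proportion of rejections with mean below $h$, where $h\to\infty$ arbitrarily slowly. This gives asymptotic false discovery rate (FDR) control for every mean vector. If no mean lies in $(0,h)$, it estimates the FDP itself with error $\exp(-ch\sqrt{\log p})$. We prove that this order of the exponent is optimal and find the exact minimax constant at a fixed threshold. Neither the growth of $h$ nor the required number of rejections can be relaxed in general.

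*Key words and phrases:* Conservative null, False discovery proportion, Minimax rate, Multiple testing, One-sided hypothesis, Principal factor approximation

## 1. Introduction

### 1.1 Multiple testing

The procedure of Benjamini and Hochberg (1995) controls the FDR for independent tests, but common factors can invalidate it. For one-sided Gaussian tests with one factor, its worst FDR at level $\alpha$ is of order $\alpha\sqrt{\log(1/\alpha)}$ (Lei, 2026). Fan et al. (2012) proposed approximating the FDP conditionally on the factors, and Fan and Han (2017) and Wang and Fan (2017) allowed an unknown covariance matrix. These papers need a sparse or small mean vector.

Dense signals are allowed by Carpentier et al. (2021) and Kotekal and Gao (2024) for a single common shift, and by Harada (2026) for known loadings and diverging signals. In all three, the factors are identified through null means that equal zero exactly.

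### 1.2 One-sided hypothesis

Let $Z\sim N_p(\mu,\Sigma)$, where $\Sigma$ is an unknown correlation matrix. We test $\mu_j\le0$ against $\mu_j>0$ using $P_j=\Phi(-Z_j)$. Write $z_t=\Phi^{-1}(t)$, $R(t)=\#\{j:P_j\le t\}$, and, for $h>0$,

$$
\mathrm{FDP}(t)=\frac{\#\{j:P_j\le t,\ \mu_j\le0\}}{R(t)\vee1},\qquad
\mathrm{FDP}_h(t)=\frac{\#\{j:P_j\le t,\ \mu_j<h\}}{R(t)\vee1}.
$$

The two agree on $\Theta(h)=\{\mu:\mu_j\notin(0,h)\text{ for all }j\}$. This class restricts neither the number of signals nor the null means.

Negative null means make the $p$-values conservative. Under independence, Zhao et al. (2019) and Tian and Ramdas (2019) recover power by discarding large $p$-values, and Seo et al. (2025) estimate the distribution of the null means. Under factor dependence there is a further difficulty: no mean need equal zero, so the factors are not identified.

### 1.3 Principal factor approximation (PFA)

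Let $(\lambda_i,\gamma_i)$ be the eigenpairs of $\Sigma$ in decreasing order. For a fixed $K\ge0$, let $B=(\sqrt{\lambda_1}\gamma_1,\dots,\sqrt{\lambda_K}\gamma_K)$, with rows $b_j^\top$. Then

$$
Z=\mu+BW+u, \tag{1.1}
$$

where $W\sim N_K(0,I_K)$ is independent of the centered Gaussian vector $u$. Put $\sigma_j^2=\mathrm{Var}(u_j)$, $a_j=1/\sigma_j$ and $\eta_j=b_j^\top W$. An estimate $\widehat\Sigma$ gives $\widehat B$ and $\widehat b_j$ in the same way.

The closest work is that of Cho et al. (2024). For $t\le\lambda<\tau$ and a floor $\epsilon\asymp p^{-\alpha_0}$, their method of discarding adaptively with bounding (DAB) targets the conservative surrogate

$$
\mathrm{FDP}^{\rm DAB}_{\rm U}(t)=\frac1{R(t)\vee1}\sum_{j=1}^p\frac{\Phi(a_j(z_t+\eta_j))I(\lambda<P_j\le\tau)}{\{\Phi(a_j(z_\tau+\eta_j))-\Phi(a_j(z_\lambda+\eta_j))\}\vee\epsilon}.
$$

Their estimator substitutes $\widehat B$ and the least squares estimate of $W$. Their main result, Theorem 3, assumes $R(t)>cp^{1-\theta}$, boundedness conditions, and

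$$
\max_{i\le K}\|\widehat\gamma_i-\gamma_i\|=O_p(p^{-\nu_1}),\qquad \sum_{i\le K}|\widehat\lambda_i-\lambda_i|=O_p(p^{1-\nu_2}). \tag{1.2}
$$

For a single threshold $t$, it gives

$$
|\widehat{\mathrm{FDP}}{}^{\rm DAB}(t)-\mathrm{FDP}^{\rm DAB}_{\rm U}(t)|=O_p\{p^{\alpha_0+\theta}(Kp^{-\nu_1}+p^{-\nu_2}+p^{-1/2}\|\mu\|)\}. \tag{1.3}
$$

The right side does not vanish if a fixed fraction of the means stay away from zero, whether they are signals or conservative nulls. Cho et al. also ask when the gap between their surrogate and the FDP can be reduced. We address both problems.

### 1.4 Tilted windows (TW)

If $X\sim N(\xi,v)$ and $A$ is an interval, exponential tilting gives

$$
\mathbb E\{e^{sX-s^2v/2}I(X-sv\in A)\}=e^{s\xi}\Pr(X\in A). \tag{1.4}
$$

A linear combination of shifted and tilted windows therefore estimates $\Pr(X\in A)$ times a polynomial in $e^{s\xi}$ without bias. We choose a polynomial close to a step function, so that it counts the rejections whose conditional mean is small. The estimator uses only rejected statistics. A small error in the dependence structure moves the step slightly and adds negligible bias elsewhere.

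Identity (1.4) is in the spirit of Robbins' $u,v$ method (Robbins and Zhang, 2000). Carpentier et al. (2021) combined Chebyshev polynomials with empirical Laplace transforms to estimate a minimum effect. Our step functions come from classical Dolph–Chebyshev and Kaiser type windows; Eremenko and Yuditskii (2007) give the sharp approximation theory. Section 3 also uses Fourier deconvolution, as in Jin (2008), and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Brennan et al. (2020) treat the related problem of counting large effects among independent statistics.

### 1.5 Structure of this paper

**Proposition 1** shows that (1.3) is informative only when the surrogate tends to one, and that conservative nulls can drive the FDR of DAB-PFA to one.

**Lemmas 1–3 and Theorem 1** construct the estimator and bound its error for every $\mu$, uniformly over thresholds and candidate values of $W$.

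**Theorem 2**, the main result, replaces (1.3). Corollary 1 deduces FDR control, consistency and oracle power.

**Theorem 3** shows that $(\log p)^3$ observations suffice for pervasive factors, even with unknown marginal variances.

**Theorems 4 and 5** give the exact minimax exponent and the necessity of the conditions.

Section 2 contains the approximation results, Section 3 treats optimality, and Section 4 is a discussion. All proofs are in the Supplementary Material that follows it.

## 2. Approximation of false discovery proportion

### 2.1 Principal factor approximation under known dependence

We use the following conditions.

- **(A1)** $\lambda_{K+1}=O(p^{1-\delta})$ for some $\delta\in(0,1]$.
- **(A2)** $\sigma_j\ge1/C_a$ for all $j$ and a constant $C_a\ge1$.

Condition (A2) is (C2) of Cho et al. Their (C1), namely $(\sum_{i>K}\lambda_i^2)^{1/2}=O(p^{1-\delta})$, implies (A1). Let $\Lambda$ be the largest eigenvalue of the correlation matrix of $u$, so that $1\le\Lambda\le C_a^2\lambda_{K+1}$.

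**Proposition 1.** *Fix $0<t\le\lambda<\tau<1$ and let $\epsilon\to0$.*

*(a) Under (A1) and (A2), on the event $R(t)\ge cp^{1-\theta}$,*

$$
\mathrm{FDP}^{\rm DAB}_{\rm U}(t)=1+O_p\{p^\theta(p^{-\delta/2}+p^{-1/2}\|\mu\|)\}.
$$

*(b) Let $\widehat\Sigma=\Sigma$ be equicorrelated with correlation $\rho\in(0,1)$, and let $K=1$. Let half of the means be $0$ and half be $-2M_p$, where $M_p\to\infty$. Then $\widehat{\mathrm{FDP}}{}^{\rm DAB}(t)\to0$ and $\mathrm{FDP}(t)\to1$ in probability.*

Cho et al. need $\theta<\delta/2$ to relate their surrogate to the FDP. In that range, part (a) shows that the surrogate tends to one whenever the bound (1.3) vanishes. Part (b) shows that arbitrary means require a different estimator.

Our analysis rests on a concentration bound that scales with the number of rejections.

**Lemma 1.** *Let $f_j$ and $I_j\in\{0,1\}$ be functions of $u_j$ with $|f_j|\le MI_j$ and $\mathbb Ef_j\le M/p$. For any $x,r>0$, with probability at least $1-2e^{-x}$,*

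$$
\sum_jf_j\le2M\sqrt{\Lambda x/r}\,\Big(r\vee\sum_jI_j\Big).
$$

### 2.2 Tilted windows

Put $L=\sqrt{\log p}$. Choose a positive integer $k$ and a width $\omega$ such that

$$
4k\le L^2,\qquad 131L/k\le\omega\le L, \tag{2.1}
$$

and set

$$
\varepsilon=8\exp\{-k\omega/(66L)\},\qquad d=\{\omega/(16L)\}^2.
$$

Let $y_0=e^{-1+\omega/(24L)}$, $y_1=e^{-1+\omega/(8L)}$, $\bar y=(y_0+y_1)/2$ and $g=(y_1-y_0)/4$. With $U_{k-1}$ the Chebyshev polynomial of the second kind, define

$$
q(y)=U_{k-1}^2\big(1+g^2-(y-\bar y)^2\big),\qquad Q(y)=\frac{\int_y^1q}{\int_{y_0}^1q}=\sum_{0\le l<4k}c_ly^l .
$$

**Lemma 2.** *We have $\sum_l|c_l|\le e^{4k}$, and $I(y\le y_0)\le Q(y)\le I(y\le y_1)+\varepsilon$ for $y\in[0,1]$.*

With $s_l=l/(6L)$, define the kernel

$$
H(x;z,m,v)=\sum_lc_l\exp\{s_l(x-m-6L)-s_l^2v/2\}\,I(z\le x-s_lv\le m+3L).
$$

**Lemma 3.** *Let $v\in[0,1]$ and $z,m,\xi\in\mathbb R$. Then $|H(x;z,m,v)|\le e^{4k}I(x\ge z)$. If $X\sim N(\xi,v)$ and $\pi=\Pr(X\ge z)$, then*

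$$
\pi I(\xi-m\le\omega/4)-p^{-2}\le\mathbb EH(X;z,m,v)\le\pi\{I(\xi-m\le3\omega/4)+\varepsilon\}+p^{-2}.
$$

Let $z(t)$ be $-z_t$ rounded up to a multiple of $1/p$. For $w\in\mathbb R^K$, let $[w]$ round each coordinate toward zero to a multiple of $1/p$. We deliberately underestimate $\sigma_j^2$ by $\widehat v_j=(1-\|\widehat b_j\|^2-d)_+$ and define

$$
\widehat{\mathrm{FDP}}(t,w)=\frac1{R(t)\vee1}\sum_{j=1}^pH\big(Z_j;z(t),\widehat b_j^\top[w],\widehat v_j\big). \tag{2.2}
$$

This estimates the FDP that the data would have if the realized factors were $w$. To state its accuracy, let

$$
F(t;\mathbf v,\omega)=\frac{\#\{j:P_j\le t,\ \mu_j\le b_j^\top\mathbf v+\omega\}}{R(t)\vee1},\qquad
\mathcal T_r=\{t\in[e^{-p},1/2]:R(t)\ge r\},
$$

and collect the poorly estimated rows in

$$
\mathcal J=\big\{j:\|\widehat b_j-b_j\|>d\ \text{ or }\ \big|1-\|\widehat b_j\|^2-\sigma_j^2\big|>d\big\}.
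$$

**Theorem 1.** *Consider any model (1.1), not necessarily with unit variances, that satisfies (A2) and $K\le p$. Let $\widehat B$ be nonrandom and assume (2.1). For every $\mu\in\mathbb R^p$ and $r\ge1$, with probability at least $1-1/p$,*

$$
F(t;w-W,0)-\Delta\le\widehat{\mathrm{FDP}}(t,w)\le F(t;w-W,\omega)+\varepsilon+\Delta \tag{2.3}
$$

*for all $t\in\mathcal T_r$ and all $\|w\|\le L$. Here, for a constant $C$ depending only on $C_a$,*

$$
\Delta=Ce^{4k}\left\{\sqrt{\frac{\Lambda(K+1)\log p}{r}}+\frac{|\mathcal J|}{r}\right\}.
$$

### 2.3 Estimation accuracy of unknown dependence structure

We now allow a random $\widehat B$, which may depend on $Z$.

- **(A3)** $\|\widehat B-B\|_F^2=O_p(p^{1-\nu})$ for some $\nu>0$.

Condition (1.2) implies (A3) with $\nu=\min(2\nu_1,\nu_2)$, because $\sum_i\lambda_i=p$ and

$$
\|\widehat B-B\|_F^2\le2\sum_{i\le K}\lambda_i\|\widehat\gamma_i-\gamma_i\|^2+2\sum_{i\le K}|\widehat\lambda_i-\lambda_i|.
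$$

Choose a resolution $h=h_p\le L$ with $hL\to\infty$, and a pilot value $\widetilde W$ such that

- **(A4)** $\Pr(\|\widetilde W-W\|\le h/4)\to1$.

The default is $\widetilde W=0$ with any $h\to\infty$. For this choice (A4) holds automatically, and the factors are not estimated at all.

Fix $\kappa\in(0,1]$, take $k=\lfloor\kappa\log p/5\rfloor$ and $\omega=h/4$, and define the TW-PFA estimator

$$
\widehat{\mathrm{FDP}}{}^{\rm TW}(t)=\max\{\widehat{\mathrm{FDP}}(t,w):\|w-\widetilde W\|\le h/4,\ \|w\|\le L\}.
$$

Its value is one if no such $w$ exists.

**Theorem 2.** *Assume (A1)–(A4). Let $r=cp^{1-\theta}$ with $c>0$ and $0\le\theta<\min(\delta,\nu)$. For every sequence of mean vectors, with probability tending to one,*

$$
\mathrm{FDP}(t)-\Delta_p\le\widehat{\mathrm{FDP}}{}^{\rm TW}(t)\le\mathrm{FDP}_h(t)+e^{-c_0\kappa h\sqrt{\log p}}+\Delta_p \tag{2.4}
$$

*for all $t\in\mathcal T_r$. Here $c_0>0$ is an absolute constant and*

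$$
\Delta_p=p^\kappa\{p^{-(\delta-\theta)/2}+p^{-(\nu-\theta)/3}\}.
$$

*If $\widehat B$ is independent of $Z$, then $(\nu-\theta)/3$ can be replaced by $\nu-\theta$.*

Independence holds when $Z$ is a scaled Gaussian sample mean and $\widehat\Sigma$ is computed from the centered observations.

For a level $\alpha\in(0,1)$, let $\widehat t$ maximize $R(t)$ over $\{t\in\mathcal T_r:\widehat{\mathrm{FDP}}{}^{\rm TW}(t)\le\alpha\}$. Nothing is rejected if this set is empty.

**Corollary 1.** *In Theorem 2, let $\kappa$ be small enough that $\Delta_p\to0$. There is $c_1>0$ such that the following hold.*

*(a) For every sequence of mean vectors, $\Pr\{\mathrm{FDP}(\widehat t)>\alpha+\Delta_p\}\to0$ and $\limsup\mathbb E\,\mathrm{FDP}(\widehat t)\le\alpha$.*

*(b) If $\mu\in\Theta(h)$, then with probability tending to one,*

$$
\sup_{t\in\mathcal T_r}|\widehat{\mathrm{FDP}}{}^{\rm TW}(t)-\mathrm{FDP}(t)|\le e^{-c_1h\sqrt{\log p}}.
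$$

*On this event, $R(\widehat t)\ge R(t)$ for every $t\in\mathcal T_r$ whose true FDP is at most $\alpha-e^{-c_1h\sqrt{\log p}}$.*

**Remark 1.** Theorem 2 improves on (1.3) in four ways.

1. The term $\|\mu\|$ is absent.
2. The conclusion is uniform over thresholds, including thresholds that tend to zero, so it applies to $\widehat t$.
3. The admissible range grows from $\theta<\min(\delta/2,\nu_1,\nu_2)$ to $\theta<\min(\delta,2\nu_1,\nu_2)$.
4. The asymptotic excess over the FDP is at most the share of rejections with $0<\mu_j<h$. Conservative nulls add nothing to it.

The last point answers the question of Cho et al.: the gap can be closed with no structure on the null means. By Proposition 1(a), our estimator is also asymptotically no larger than theirs wherever their bounds vanish.

**Remark 2.** A good pilot permits a bounded $h$. Suppose that $\lambda_K\ge cp$, and let $\widetilde W=(\widehat B^\top\widehat B)^{-1}\widehat B^\top Z$. Since $B^\top u=0$ and $\|u\|=O_p(\sqrt p)$, condition (A3) gives

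$$
\|\widetilde W-W\|=O_p\{p^{-1}\|B^\top\mu\|+p^{-\nu/2}(1+p^{-1/2}\|\mu\|)\}.
$$

Thus (A4) holds for every fixed $h$ if the means are bounded and $\|B^\top\mu\|=o(p)$. For instance, Corollary 1(b) then applies to means in $\{-0.2,3\}$ in any proportions.

For the next result, let $X_1,\dots,X_n$ be independent $N_p(n^{-1/2}\mu,\Sigma)$ vectors and let $Z=\sqrt n\bar X$. Let $S$ be the sample covariance matrix and $\widehat\Sigma$ the sample correlation matrix.

- **(A5)** $n\ge(\log p)^3$, and $\lambda_i-\lambda_{i+1}\ge c'p$ for all $i\le K$ and a constant $c'>0$.

**Theorem 3.** *Assume (A1), (A2) and (A5), and take $\widetilde W=0$ and $h\to\infty$ with $h\le L$. Then (2.4) and Corollary 1 hold for every $\theta\in[0,\delta)$, with $\Delta_p=p^{\kappa-(\delta-\theta)/2}$. They remain true if each $Z_j$ is replaced by the $t$-statistic $Z_j/\sqrt{S_{jj}}$.*

**Remark 3.** When $\|\widehat\Sigma-\Sigma\|\asymp p/\sqrt n$, Theorem 4 of Cho et al. needs $n\gg p^{2(\alpha_0+\theta)}$. Their Remark 3 leaves the theory for $t$-statistics open.

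## 3. Optimality of the approximation

In the lower bounds, an estimator may use $Z$, the true $\Sigma$, and any variables that are independent of $Z$ and whose law is free of $\mu$, such as $S$.

### 3.1 Exact convergence rate

**Theorem 4.** *Fix $t\in(0,1/2]$, $\delta\in(0,1]$ and $\beta\in(0,1/2)$. Let $h\to\infty$ with $h=o(\sqrt{\log p})$.*

*(a) Under (A1), (A2) and (A5), there is an estimator $\widehat F$, computed from $Z$ and $S$, such that for all $c>0$,*

$$
\sup_{\mu\in\Theta(h)}\Pr\left\{R(t)\ge cp,\ |\widehat F-\mathrm{FDP}(t)|>e^{-(1/2-\beta)h\sqrt{\delta\log p}}\right\}\to0.
$$

*(b) There are correlation matrices satisfying these conditions with $K=0$ such that every estimator $\widehat F$ has*

$$
\liminf_{p\to\infty}\sup_{\mu\in\Theta(h)}\Pr\left\{R(t)\ge p/6,\ |\widehat F-\mathrm{FDP}(t)|>e^{-(1/2+\beta)h\sqrt{\delta\log p}}\right\}\ge\frac12.
$$

The minimax error is therefore

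$$
\exp\{-(1/2+o(1))\,h\sqrt{\delta\log p}\},
$$

and unknown pervasive factors do not worsen it. In particular, the exponent in Corollary 1(b) has the optimal order. Part (a) uses a band-limited kernel designed for a fixed threshold.

For comparison, simply counting the rejections with $Z_j<h/2$ has worst-case error of order $\Phi(-h/2)$, which is much larger. That count is identically zero once $-z_t\ge h/2$.

### 3.2 Necessity of the conditions

**Theorem 5.** *(a) Let $\Sigma$ be equicorrelated with correlation $\rho\in(0,1)$. Fix $h>0$, $\theta>0$ and $t\in(0,1)$. Every estimator satisfies*

$$
\liminf_{p\to\infty}\sup_{\mu\in\Theta(h)}\Pr\{R(t)\ge p^{1-\theta},\ |\widehat F-\mathrm{FDP}(t)|\ge1/2\}\ge\Phi\{-h/(2\sqrt\rho)\}. \tag{3.1}
$$

*(b) Let $\delta\le\theta<1$ and $h=o(\sqrt{\log p})$. There are thresholds $t_p$ and matrices satisfying (A1) and (A2) for which the left side of (3.1) is at least $1/200$ for every estimator.*

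*(c) Let $\gamma\in(0,1)$, and suppose that an upper bound $U$ satisfies $\Pr_\mu\{U<\mathrm{FDP}(t)\}\le\gamma$ for all $\mu$. Then, for all $\mu$ and $\mathbf v\in\mathbb R^K$,*

$$
\Pr{}_\mu\{U<F(t;\mathbf v,0)\}\le\Phi(z_\gamma+\|\mathbf v\|). \tag{3.2}
$$

Part (a) shows that $h\to\infty$ is necessary without further information about $\mu$. Part (b) shows that the condition $\theta<\delta$ is sharp.

**Remark 4.** For one factor with nonnegative loadings, Theorem 1 attains (3.2) up to $\omega$, $\varepsilon$ and $\Delta$, all of which can tend to zero. Take $U=\widehat{\mathrm{FDP}}(t,-z_\gamma)+\Delta$, and note that $F(t;v,\omega)$ is nondecreasing in $v$. On the event (2.3), we have $U\ge\mathrm{FDP}(t)$ if $W\le-z_\gamma$, which has probability $1-\gamma$. For $v\ge0$, we have $U\le F(t;v,\omega)+\varepsilon+2\Delta$ if $W\ge-z_\gamma-v$, which has probability $\Phi(z_\gamma+v)$.

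## 4. Discussion

The realized factors need not be identified in order to approximate the FDP of one-sided tests. Their magnitude is bounded in probability, so they can confuse only weak signals with nulls. TW-PFA counts those signals conservatively and estimates the rest of the FDP consistently.

The results are asymptotic and, like those of Cho et al., take $K$ as known. The constants in (2.1) were chosen for short proofs and are too large for data analysis, so we make no claim about numerical performance. Since (1.4) is exact for any coefficients $c_l$, these could be chosen by linear programming in practice. Calibrating such a version, and treating thresholds with $R(t)=p^{o(1)}$ optimally, remain open.

## Supplementary Material

We use four published results.

**(F1)** If $u$ is a centered Gaussian vector with $\mathrm{Cov}(u)\preceq\Lambda\,\mathrm{diag}\{\mathrm{Cov}(u)\}$, then $\mathbb E\prod_jg_j(u_j)\le\prod_j\{\mathbb Eg_j(u_j)^\Lambda\}^{1/\Lambda}$ for all measurable $g_j\ge0$ (Chen et al., 2015, Theorem 1).

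**(F2)** An entire function $f$ of exponential type at most $\Omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|f'|\le\Omega\sup_{\mathbb R}|f|$ (Boas, 1954, Chapter 11).

**(F3)** Let an entire function be bounded by $M$ on the ellipse with foci $x_0\pm D$ and semiminor axis $D\sinh\tau$. On $[x_0-D,x_0+D]$ it is within $2Me^{-\ell\tau}/(e^\tau-1)$ of a polynomial of degree at most $\ell$ (Trefethen, 2013, Theorem 8.2).

**(F4)** Let a real polynomial $P$ of degree at most $\ell$ satisfy $|P|\le1$ on $[a,b]$. Then $|P'|\le2\ell^2/(b-a)$ there. If $a>0$, then $|P|\le\{(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\}^\ell$ on $[0,a]$. These are the inequalities of Markov and Chebyshev (DeVore and Lorentz, 1993).

### S1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Put $a=\sqrt{\Lambda x/r}$. The claim is trivial if $a\ge1/2$. Otherwise, the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives $\mathbb E\exp(af_j/M-a^2I_j)\le1+a/p$. By (F1),

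$$
\mathbb E\exp\Big\{\Lambda^{-1}\sum_j(af_j/M-a^2I_j)\Big\}\le e^{a/\Lambda}<2.
$$

Hence, with probability at least $1-2e^{-x}$,

$$
\sum_jf_j\le M\Big(a\sum_jI_j+\Lambda x/a\Big)=Ma\Big(\sum_jI_j+r\Big).\qquad\square
$$

Taking $I_j=1$ and $r=p$ shows that functions $f_j(u_j)$ bounded by $M$ satisfy

$$
\sum_j(f_j-\mathbb Ef_j)=O_p(M\sqrt{\Lambda p}). \tag{S.1}
$$

*Proof of Proposition 1.* (a) Condition on $W$ in a fixed ball. The denominators in the surrogate are then bounded below, so the floor is eventually inactive. Let $f_j$ be the $j$th summand minus $I(P_j\le t)$. These functions are uniformly bounded. Their conditional means vanish at $\mu_j=0$ and are uniformly Lipschitz in $\mu_j$. By (S.1),

$$
\sum_jf_j=O(\sqrt p\|\mu\|)+O_p(p^{1-\delta/2}).
$$

Divide by $R(t)$ and use the tightness of $W$.

(b) Here $\widehat\eta_j=p^{-1}\sum_iZ_i=-M_p+O_p(1)$ and $a_j=a\to(1-\rho)^{-1/2}$. As $\eta\to-\infty$,

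$$
\frac{\Phi(a(z_t+\eta))}{\Phi(a(z_\tau+\eta))-\Phi(a(z_\lambda+\eta))}\to0.
$$

The estimated number of false rejections is therefore $o_p(p)$. By (S.1), $R(t)/p\ge\Phi(a(z_t+\eta_1))/2-o_p(1)$, so $p/R(t)=O_p(1)$. Every rejection is false. $\square$

### S2. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By (2.1), we have $\omega/(131L)\le g\le1/10$, $g<\bar y<1/2$ and $kg\ge1$. Write $x(y)=1+g^2-(y-\bar y)^2$.

For $y\in[0,1]\setminus[y_0,y_1]$, we have $|y-\bar y|\ge2g$ and $0\le x(y)<1$. Since $U_{k-1}(\cos\varphi)=\sin(k\varphi)/\sin\varphi$,

$$
q(y)\le\frac1{1-x(y)^2}\le\frac1{1-x(y)}\le\frac4{3(y-\bar y)^2}.
$$

The integral of $q$ over this set is at most $4/(3g)$.

For $|y-\bar y|\le g/2$, we have $x(y)\ge\cosh g$, so $q(y)\ge\sinh^2(kg)/\sinh^2g$. Therefore

$$
\int_{y_0}^1q\ge\frac{\sinh^2(kg)}{1.01g}\ge1.
$$

The ratio of the first integral to the second is at most $1.35/\sinh^2(kg)\le8e^{-2kg}\le\varepsilon$. Since $q\ge0$, this proves the bounds on $Q$.

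The sum of absolute coefficients, $\|\cdot\|_1$, is submultiplicative, and $\|x\|_1\le3$. The recurrence $U_{i+1}=2xU_i-U_{i-1}$ gives $\|U_i\circ x\|_1\le7^i$. Hence $\|Q\|_1\le2\cdot49^{k-1}\le e^{4k}$. $\square$

*Proof of Lemma 3.* We have $s_l\le L/6$. On each window, $x\ge z$ and the exponent is nonpositive, which gives the bound on $|H|$. By (1.4),

$$
\mathbb EH=Q(y)\Pr(z\le X\le m+3L),\qquad y=e^{(\xi-m)/(6L)-1}.
$$

Suppose that $\xi-m\le6L$, so that $y\le1$. The conditions $y\le y_0$ and $y\le y_1$ mean $\xi-m\le\omega/4$ and $\xi-m\le3\omega/4$, respectively. Under the first, $\Pr(X>m+3L)\le p^{-2}$. Both inequalities now follow from Lemma 2.

If $\xi-m=(6+a)L$ with $a>0$, then $|Q(y)|\le e^{4k}y^{4k}\le p^{1+a/6}$, while $\Pr(X\le m+3L)\le p^{-(3+a)^2/2}$. Thus $|\mathbb EH|\le p^{-2}$. $\square$

### S3. Proof of Theorem 1

Condition on $W$ and put $\xi_j=\mu_j+b_j^\top W$. Fix rounded values $z=z(t)$ and $[w]$. Let $m_j=\widehat b_j^\top[w]$ and $I_j=I(Z_j\ge z)$, and let $H_j$ be the $j$th summand of (2.2).

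*Step 1: Bias.* For $j\notin\mathcal J$, we have $0\le\sigma_j^2-\widehat v_j\le2d$. The law of $Z_j$ is therefore the mixture of $N(\xi_j+e_j,\widehat v_j)$ over $e_j\sim N(0,\sigma_j^2-\widehat v_j)$, and

$$
\Pr(|e_j|>3\omega/16)\le e^{-9L^2/4}\le p^{-2}. \tag{S.2}
$$

Apply Lemma 3 given $e_j$ and then average over $e_j$. By (S.2), the variables

$$
f_j^-=I_j\,I(\xi_j-m_j\le\omega/16)-H_j,\qquad
f_j^+=H_j-I_j\{I(\xi_j-m_j\le15\omega/16)+\varepsilon\}
$$

have means at most $2p^{-2}$. Since $\varepsilon\le2$, they satisfy $|f_j^\pm|\le2e^{4k}I_j$. Set $f_j^\pm=0$ for $j\in\mathcal J$.

*Step 2: Fluctuation.* There are at most $p^{2K+2}$ rounded pairs $(z,[w])$. Put $x=(2K+4)\log p$ and $a=\sqrt{\Lambda x/r}$. Apply Lemma 1 to $f_j^-$ and to $f_j^+$. Apply it also with $M=C_a$ and with both $f_j$ and $I_j$ equal to $I(z-1/p\le Z_j<z)$, and call the sum of these indicators $N_z$. By a union bound, with probability at least $1-1/p$, all rounded pairs satisfy

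$$
\sum_jf_j^\pm\le4e^{4k}a\Big(r\vee\sum_jI_j\Big),\qquad N_z\le2C_aa(r\vee N_z).
$$

Let $t\in\mathcal T_r$. Since $\sum_jI_j\le R(t)$, the first bound is at most $4e^{4k}aR(t)$. Moreover,

$$
0\le R(t)-\sum_jI_j\le2C_aaR(t).
$$

This is trivial if $2C_aa\ge1$. Otherwise the second bound forces $N_z\le2C_aar$, and the difference is at most $N_z$.

*Step 3: Conclusion.* For $j\notin\mathcal J$ we have $\|\widehat b_j\|\le2$. Since (2.1) gives $\omega\ge524/L$,

$$
|m_j-b_j^\top w|\le2\sqrt K/p+dL\le\omega/16.
$$

Thus $\mu_j\le b_j^\top(w-W)$ implies $\xi_j-m_j\le\omega/16$. Likewise, $\xi_j-m_j\le15\omega/16$ implies $\mu_j\le b_j^\top(w-W)+\omega$. Each $j\in\mathcal J$ changes either comparison by at most $e^{4k}+1$. Summing over $j$ and dividing by $R(t)\ge r$ gives (2.3). $\square$

### S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For large $p$, condition (2.1) holds, and

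$$
e^{4k}\le p^{4\kappa/5},\qquad d\ge L^{-4},\qquad\varepsilon\le e^{-\kappa hL/1500}.
$$

We first show that (2.3) holds with $\Delta_p$ in place of $\Delta$, with probability tending to one. The spare factor $p^{\kappa/5}$ absorbs logarithms and $O_p(1)$ terms.

*Independent $\widehat B$.* If $\|\widehat b_j-b_j\|\le d/3$, then $j\notin\mathcal J$. Hence

$$
|\mathcal J|\le9d^{-2}\|\widehat B-B\|_F^2=O_p(L^8p^{1-\nu}).
$$

Apply Theorem 1 conditionally on $\widehat B$, using $\Lambda=O(p^{1-\delta})$.

*Arbitrary $\widehat B$.* Let $H_j^0$ be the summands of (2.2) computed from the true $B$. Theorem 1 applies to them with $\mathcal J=\emptyset$, so it suffices to compare $H_j$ with $H_j^0$.

Put $\zeta=p^{-(\nu-\theta)/3}$ and suppose that $\|\widehat b_j-b_j\|\le\zeta$. Then the arguments $m$ and $v$ of the kernel change by at most $\zeta L$ and $3\zeta$. Each exponent changes by at most $\zeta L^2$, and each window endpoint by at most $2\zeta L$. Let $\mathcal B_j$ be the nonrandom set of points $x\ge z$ within $2\zeta L$ of a window endpoint of $H_j^0$. Its Lebesgue measure is at most $8\zeta L^3$. Because each exponent is nonpositive on its window,

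$$
|H_j-H_j^0|\le e^{4k}\{\zeta L^2I_j+I(Z_j\in\mathcal B_j)\}.
$$

The standard normal density satisfies $\phi(y)\le3L\Phi(-y)+p^{-2}$ for all $y$. Given $W$, the density of $Z_j$ on $[z,\infty)$ is therefore at most $C_a\{3L\,\mathbb E(I_j\mid W)+p^{-2}\}$. For large $p$, Lemma 1 thus applies with $M=1$ to

$$
f_j=I(Z_j\in\mathcal B_j)-24C_a\zeta L^4I_j.
$$

Take a union bound as in Section S3. At most $\zeta^{-2}\|\widehat B-B\|_F^2$ rows have $\|\widehat b_j-b_j\|>\zeta$, and each contributes at most $2e^{4k}$. With probability tending to one, uniformly in $t\in\mathcal T_r$ and $\|w\|\le L$,

$$
\frac{\sum_j|H_j-H_j^0|}{R(t)}\le Ce^{4k}\left\{\zeta L^4+\sqrt{\frac{\Lambda(K+1)\log p}r}+\frac{\|\widehat B-B\|_F^2}{\zeta^2r}\right\}=o_p(\Delta_p).
$$

*Maximizing over $w$.* By (A4), with probability tending to one, $W$ belongs to the set defining $\widehat{\mathrm{FDP}}{}^{\rm TW}$. Taking $w=W$ in (2.3) gives the lower bound in (2.4). Since $\|b_j\|\le1$, every $w$ in that set satisfies $b_j^\top(w-W)+\omega\le3h/4<h$. This gives the upper bound. $\square$

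*Proof of Corollary 1.* On the event (2.4), $\mathrm{FDP}(\widehat t)\le\alpha+\Delta_p$. Since the FDP is at most one, part (a) follows. On $\Theta(h)$ we have $\mathrm{FDP}_h=\mathrm{FDP}$. For some $b>0$ and large $p$, we also have $\Delta_p\le p^{-b}\le e^{-bhL}$. This proves the uniform bound in (b). Every threshold described in the last sentence of (b) is then feasible in the definition of $\widehat t$. $\square$

### S5. Proof of Theorem 3

Put $e_n=\sqrt{\log p/n}\le L^{-2}$. Bernstein's inequality and a union bound show that the largest entrywise errors of $S$ and $\widehat\Sigma$ are $O_p(e_n)$. Hence $\|\widehat\Sigma-\Sigma\|=O_p(pe_n)$.

With $\widetilde W=0$, our estimator is invariant to the signs of the columns of $\widehat B$, so we may align $\widehat\gamma_i$ with $\gamma_i$. By (A5) and the inequalities of Weyl and Davis–Kahan (Cho et al., 2024, Lemma 3),

$$
|\widehat\lambda_i/\lambda_i-1|+\|\widehat\gamma_i-\gamma_i\|=O_p(e_n),\qquad i\le K.
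$$

Now $\widehat b_{ji}=\widehat\lambda_i^{-1/2}(\widehat\Sigma\widehat\gamma_i)_j$, and the same identity holds without hats. The rows of $\Sigma$ have norm at most $\sqrt p$, the rows of $\widehat\Sigma-\Sigma$ have norm uniformly $O_p(\sqrt p\,e_n)$, and $\lambda_K\ge c'p$. It follows that $\max_j\|\widehat b_j-b_j\|=O_p(e_n)$.

Since $d\asymp h^2/L^2\gg e_n$, the set $\mathcal J$ is empty with probability tending to one. Apply Theorem 1 conditionally on $S$, which is independent of $Z$, and finish as in Section S4.

Given $S$, the $t$-statistics also follow (1.1), with $\mu_j$, $b_j$ and $u_j$ divided by $\sqrt{S_{jj}}$. This rescaling preserves the null set and $\Lambda$. It changes $b_j$ and $\sigma_j^2$ by $O_p(e_n)$ uniformly in $j$. With probability tending to one, (A2) therefore holds with $2C_a$, and $\mathcal J$ is again empty. The upper bound in (2.3) now counts only indices with $\mu_j\le b_j^\top(w-W)+\omega\sqrt{S_{jj}}$, and this quantity is less than $h$ when $S_{jj}<4$. $\square$

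### S6. Proof of Theorem 4

Write $z=-z_t$ and $\Omega_0=\sqrt{\delta\log p}$. It suffices to treat small $\beta$ and to prove each part with a constant multiple of $\beta$ in the exponent.

*Proof of (a).* Put $\Omega=(1-2\beta)\Omega_0$ and $a=(1/2-2\beta)h$, and define

$$
\chi(x)=\frac{\sin^2(\Omega\sqrt{x^2-a^2}/2)}{x^2-a^2},\qquad
\psi(\xi)=\frac{\int_{\xi-h/2}^\infty\chi}{\int_{\mathbb R}\chi}.
$$

Both functions are entire of exponential type at most $\Omega$. On $\mathbb R$ we have $\chi\ge0$ and $0\le\psi\le1$. Each tail of $\chi$ beyond $\pm(a+\beta h)$ has integral at most $1/(\beta h)$. For $|x|\le\beta a$, we have $\chi(x)\ge a^{-2}\sinh^2\{(1-\beta)\Omega a/2\}$. Consequently, with $\varepsilon'=C_\beta e^{-(1/2-4\beta)h\Omega_0}$,

$$
\psi\ge1-\varepsilon'\ \text{ on }(-\infty,\beta h],\qquad\psi\le\varepsilon'\ \text{ on }[(1-\beta)h,\infty).
$$

For $v\in[1/(2C_a^2),1]$, write

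$$
\Phi\Big(\frac{\xi-z}{\sqrt v}\Big)=\frac12+\frac1\pi\int_0^\infty e^{-vs^2/2}\frac{\sin\{s(\xi-z)\}}s\,ds.
$$

Truncating the integral at $\beta\Omega_0$ gives a function $G_v$ of type at most $\beta\Omega_0$. The truncation error is uniformly $O(p^{-b})$ for some $b\in(0,1)$. Thus $f_v=\psi G_v$ is bounded by $2$ and has type at most $(1-\beta)\Omega_0$. Define

$$
H_v^*=\sum_{l\ge0}\frac{(-v/2)^l}{l!}f_v^{(2l)}.
$$

By (F2), $|H_v^*|\le2p^{(1-\beta)\delta/2}$. For a bounded function $f$ of exponential type and $X\sim N(\xi,v)$, Taylor expansion gives $\mathbb Ef(X)=\sum_l(v/2)^lf^{(2l)}(\xi)/l!$. All these series converge absolutely by (F2), so $\mathbb EH_v^*(X)=f_v(\xi)$.

Define $\widehat v_j$ as in Section 2.2 with $\omega=\beta h$, and let

$$
\widehat F=\frac{\sum_jH^*_{\widehat v_j}(Z_j)}{R(t)\vee1},
$$

with $\widehat F=1$ if some $\widehat v_j<1/(2C_a^2)$. As in Section S5, with probability tending to one, $\mathcal J$ is empty and $\|W\|\le\beta h/2$. All $\widehat v_j$ are then in the stated range, because $d\to0$.

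Condition on such $S$ and $W$. For $\mu\in\Theta(h)$, the mixture representation in Section S3 and (S.2) give

$$
\big|\mathbb E\{H^*_{\widehat v_j}(Z_j)-I(\mu_j\le0,\ Z_j\ge z)\}\big|\le\varepsilon'+O(p^{-b}).
$$

By (S.1), the centered sum of these differences is $O_p(p^{1-\beta\delta/2})$, uniformly in $\mu$. Divide by $R(t)\ge cp$. Since $h=o(L)$, negative powers of $p$ are $o(\varepsilon')$. $\square$

*Proof of (b).* Form $N_0\asymp p^\delta$ independent blocks of size $\lceil p^{1-\delta}\rceil$, using as many blocks as fit. Let the statistics within each block be identical. The remaining $o(p)$ coordinates are independent with mean $-p$, and with probability tending to one none of them is rejected. Conditions (A1) and (A2) hold with $K=0$.

Put $D=L^2$, $\mathcal S=[-D,0]\cup[h,D+h]$, $G(x)=\Phi(x-z)$ and $G_0(x)=G(x)I(x\le0)$. Both $G$ and every translate of $\phi$ have modulus at most $e^{y^2/2}$ at $x+iy$. For fixed $b>0$, apply (F3) with $\tau=b\Omega_0/D$. On $[-D,D+h]$, each of these functions is then within

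$$
p^{-b^2\delta/2+o(1)} \tag{S.3}
$$

of a real polynomial of degree at most $\lceil b\Omega_0D\rceil$.

*Step 1: Approximation error.* Let $E$ be the least uniform error on $\mathcal S$ in approximating $G_0$ by a polynomial of degree at most $\ell=\lceil(1+\beta)\Omega_0D\rceil$. We claim that, for large $p$,

$$
E\ge e^{-(1/2+2\beta)h\Omega_0}=p^{-o(1)}. \tag{S.4}
$$

We may assume that $E\le t/4$. Let $P$ attain $E$. Let $\widetilde G$ approximate $G$ as in (S.3) with $b=\beta$, and call its error $e_0$.

On $[0,h]$ we have $\widetilde G\ge0.9t$. The ratio $P/\widetilde G$ is at least $2/3$ at $0$ and at most $1/3$ at $h$. Hence the polynomial $Y=P'\widetilde G-P\widetilde G'$ satisfies $|Y(x_0)|\ge t^2/(4h)$ at some $x_0\in(0,h)$.

On $[h,D+h]$ we have $|P|\le E$, and on $[-D,0]$ we have $|P-\widetilde G|\le E+e_0$. Replacing $P$ by $P-\widetilde G$ leaves $Y$ unchanged. The first part of (F4) therefore gives

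$$
|Y|\le M:=8\ell^2(E+e_0)\quad\text{on }\mathcal S.
$$

Write $Y(h/2+y)=Y_0(y^2)+yY_1(y^2)$. On $[h^2/4,(D+h/2)^2]$ we have $|Y_0|\le M$ and $|Y_1|\le2M/h$. Both polynomials have degree at most $(1/2+\beta)\Omega_0D+1$. The second part of (F4) yields

$$
\frac{t^2}{4h}\le2M(1+h/D)^{(1/2+\beta)\Omega_0D+1}\le4Me^{(1/2+\beta)h\Omega_0}.
$$

Here $\ell\le L^4$, $1\le h=o(L)$, and $e_0$ is polynomially small. This proves (S.4).

*Step 2: Two priors.* By the Hahn–Banach and Riesz theorems, there are probability measures $\varpi_0,\varpi_1$ on $\mathcal S$ with equal moments up to order $\ell$ and $\int G_0\,d(\varpi_1-\varpi_0)=2E$. Let $\varpi_*$ be uniform on $[-3D,0]\cup[h,3D]$. Under prior $i$, draw the block means independently from $\Pi_i=(\varpi_i+\varpi_*)/2$, so that $\mu\in\Theta(h)$.

Let $f_i=\Pi_i*\phi$ be the marginal density of one block statistic. By (S.3) and moment matching,

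$$
\sup|f_1-f_0|\le p^{-(1+\beta)^2\delta/2+o(1)}.
$$

On $[-3D,3D]$ we have $f_i\ge\phi(h+1)/(12D)=p^{-o(1)}$. Outside this interval, $|f_1-f_0|$ has integral at most $2\Phi(-D)$. Thus

$$
\int(\sqrt{f_1}-\sqrt{f_0})^2\le p^{-(1+\beta)^2\delta+o(1)}+2\Phi(-D)=o(1/N_0).
$$

The total variation distance between the two laws of $Z$ therefore tends to zero.

*Step 3: Separation.* The last display also gives $\int G\,d(\Pi_1-\Pi_0)=o(N_0^{-1/2})$. Both integrals $\int G\,d\Pi_i$ eventually exceed $1/5$. Under prior $i$, Chebyshev's inequality gives $\Pr\{R(t)\ge p/6\}\to1$ and

$$
\mathrm{FDP}(t)=\frac{\int G_0\,d\Pi_i}{\int G\,d\Pi_0}+O_p(N_0^{-1/2}).
$$

The two centers differ by at least $E\gg N_0^{-1/2}$. Consider the test that selects the center nearer to $\widehat F$. By Step 2, it errs with probability at least $1/2-o(1)$ under one of the priors. Outside an event of vanishing probability, such an error implies $|\widehat F-\mathrm{FDP}(t)|>E/3$. Now apply (S.4). $\square$

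### S7. Proof of Theorem 5

(a) Compare $\mu=0$ with $\mu=h\mathbf 1$. Both lie in $\Theta(h)$. In both cases $R(t)\ge p^{1-\theta}$ with probability tending to one, and the FDP is then one and zero, respectively. Since $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1/\rho$, the two error probabilities of any test between them sum to at least $2\Phi\{-h/(2\sqrt\rho)\}$. Apply this to the test $I(\widehat F>1/2)$.

(b) Form $N_0=\lfloor p^\theta/2\rfloor$ independent blocks, each with $\lceil p^{1-\theta}\rceil$ identical statistics. The other coordinates are independent with mean $-p$. Conditions (A1) and (A2) hold with $K=0$. Take $t=1/N_0$, so that $z=-z_t\ge2h\vee1$ for large $p$.

Independently give each block mean $h$ with probability $\pi_1$ and mean $0$ otherwise, where $\pi_1\Phi(h-z)=(1-\pi_1)t$. Then $\pi_1\le1/2$, and each block is rejected with probability between $t$ and $2t$. Exactly one block is therefore rejected with probability at least $e^{-2}-o(1)$.

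Condition on this event and on the identity of that block. The FDP is one or zero with equal probability, independently of the other blocks. In the two cases, the block statistic has density $\phi(x)/\Phi(-z)$ or $\phi(x-h)/\Phi(h-z)$ on $[z,\infty)$. By Mills' inequality, both densities are at least $ze^{-3/2}/2$ on $[z,z+1/z]$. The conditional Bayes error is thus at least $e^{-3/2}/4$, and $e^{-7/2}/4>1/200$.

(c) Put $\mu'=\mu-B\mathbf v$. As a function of $Z$, the FDP under $\mu'$ equals $F(t;\mathbf v,0)$ defined with $\mu$. Hence the event $\{U<F(t;\mathbf v,0)\}$ has probability at most $\gamma$ under $\mu'$. Under $\mu$, we have $Z=\mu'+B(W+\mathbf v)+u$. The Neyman–Pearson lemma for $N_K(0,I_K)$ against $N_K(\mathbf v,I_K)$ gives (3.2). $\square$
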